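# Optimal Orders in Sampling Inequalities on Quasi-Uniform Sets, with Applications to Stable Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** For infinitely smooth functions, the known sampling inequalities in terms of the fill distance $h$ have orders such as $\exp(C\log(h)/\sqrt h)$ if the factor in front of the discrete norm is to stay bounded. For equispaced points on an interval, the square root is unavoidable. We show that in dimension $d\ge2$ it can be improved without any clustering of the points. Every bounded $C^{1,1}$ domain contains quasi-uniform sets on which the inequality for the Gaussian native space holds with factor $2$ and order $\exp(c\log(h)/h^{1-1/(2d)})$. For a fixed factor, no quasi-uniform sets do better, apart from the value of $c$, and on cubes none improve on $\sqrt h$. More generally, we consider Lipschitz and $C^{1,\alpha}$ domains that have an outward peak of matching sharpness. There we determine the optimal order in the uniform norm, up to constants in the exponent, as a function of the separation of the points, the stability factor and the Gevrey order of the kernel.

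**Keywords:** Gaussians, inverse multiquadrics, separation distance, stability, lower bounds, norming sets

**Classification:** 41A17, 41A25, 41A63, 65D10

## 1 Introduction

A sampling inequality controls a function on a domain by a small multiple of a strong norm together with its values on a finite set. When it is applied to the residual of a recovery method, the first coefficient gives the convergence order, and the second bounds the amplification of errors in the data. We ask how small the first coefficient can be if the second is prescribed and the points have to stay apart.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and write $\|u\|_Y=\sup_Y|u|$. We say that a normed function space $\mathcal H(\Omega)$ has *order* $s>0$ if, for some $1\le p<\infty$ and $C_E>0$,
$$\|u\|_{W_p^n(\Omega)}\le C_E^n\,n^{sn}\|u\|_{\mathcal H(\Omega)}\qquad\text{for all }n\in\mathbb N,\ u\in\mathcal H(\Omega).\tag{1}$$
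The native spaces of Gaussians have order $1/2$, and those of inverse multiquadrics have order $1$. Throughout, we set
$$\sigma=\max\{1,s\},\qquad \psi(k)=\begin{cases}k\log k,&s<1,\\ k,&s\ge1.\end{cases}$$
The inequalities under consideration read
$$\|u\|_\Omega\le e^{-c\psi(k)}\|u\|_{\mathcal H(\Omega)}+\Lambda\|u\|_X .\tag{2}$$
Rieger and Zwicknagl [13, Theorem 3.5] proved (2) with bounded $\Lambda$ and $k=h^{-1/(\sigma+1)}$ for all sets $X$ with small fill distance $h=\sup_{x\in\Omega}\operatorname{dist}(x,X)$. On cubes they reached $k=h^{-1/\sigma}$, but with $\Lambda=e^{Ck}$ [13, Theorem 4.5]. In [14] they obtained improved orders for points that cluster at the boundary. Such points have a much smaller separation distance, the quantity that governs the standard bounds on the condition of kernel matrices.

In one dimension the square root is a real barrier. By the theorem of Platte, Trefethen and Kuijlaars [12], which rests on work of Coppersmith and Rivlin [3], stable recovery of analytic functions from equispaced data converges at best root-exponentially. See [1] for other univariate nodes. Lattices meet the same obstruction in every dimension (Remark 5.5). We shall see that general quasi-uniform sets need not.

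Call $X\subset\overline\Omega$ *$h$-separated* if distinct points have distance at least $h$, and an *$h$-net* if in addition its fill distance is at most $h$. A typical result is that every bounded $C^{1,1}$ domain contains, for small $h$, an $h$-net on which (2) holds with $\Lambda=2$ and
$$k=h^{-\theta},\qquad \theta:=\Big(\sigma+\frac1{2d-1}\Big)^{-1}.\tag{3}$$
For a Gaussian kernel $G$ this means
$$\|u\|_\Omega\le \exp\Big(\frac{c\log h}{h^{1-1/(2d)}}\Big)\|u\|_{\mathcal N_G(\Omega)}+2\|u\|_X .$$

We prove matching lower bounds for a class of kernels that includes Gaussians and integrable inverse multiquadrics. For these kernels and fixed $\Lambda$, no $h$-separated set improves the order (3) on a $C^{1,1}$ domain, and no Lipschitz domain allows a larger exponent than $\theta$. On a cube, no $h$-separated set improves the order $k=h^{-1/(\sigma+1)}$ of [13]. Thus cubes are the worst domains for this problem, and smooth domains are the best.

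The unit balls of the $\ell_\gamma$-norms, $1\le\gamma\le2$, connect the two extremes. For $s\le1$ and fixed $\Lambda$, the optimal $k$ is of order
$$m_*(h):=\begin{cases}h^{-\gamma/2},&\gamma=1\ \text{ or }\ \gamma<2-\frac2d,\\[2pt] \big(h^{d-1}\log(1/h)\big)^{-1/d},&\gamma=2-\frac2d>1,\\[2pt] h^{-\frac32+\frac1d+\frac{d-1}{\gamma d}},&\gamma>2-\frac2d.\end{cases}\tag{4}$$

We also determine what a growing factor $\Lambda=2^\kappa$, $1\le\kappa\le h^{-1/\sigma}$, can buy. On $C^{1,1}$ domains and for $s\le 1$, the optimal $k$ is of order
$$\max\big\{h^{-1+1/(2d)},\ (\kappa h^{-d})^{1/(d+1)}\big\}.$$
Hence even $\Lambda=\exp(h^{-(d-1)/(2d)})$ gives no better order than $\Lambda=2$.

The disk shows where the gain comes from. Polynomials of degree $n$ are controlled by their values on circles at distances $j^2/n^2$ from the boundary, with about $n$ points on each circle. About $n\sqrt h$ of these circles lie within distance $h$ of the boundary. If their points are staggered along the boundary, they can be kept $h$ apart as long as $n\cdot n\sqrt h\lesssim1/h$, that is, $n\lesssim h^{-3/4}$.

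Layered sets of this kind are familiar from the optimal polynomial meshes of Kroó [8, 9] and Piazzon [11]; see also Dai and Prymak [4]. The value $2-2/d$ occurs in [9] as a smoothness threshold. Those papers minimize the number of points rather than maximize their separation. For $N\asymp h^{-d}$ uniformly distributed random points in a smooth domain, the Christoffel function bounds of Dolbeault and Cohen [5] give $L_2$-stable least squares up to degree $h^{-d/(d+1)}$, apart from a logarithm. Our exponent $1-1/(2d)$ is larger for every $d\ge2$, and it holds in the uniform norm for separated points. Wenzel, Santin and Haasdonk [15] obtain faster rates for greedy interpolation of exact data, which is a problem without a constraint on $\Lambda$.

In contrast to [13, Theorem 3.5], our upper bounds hold for suitably chosen sets, and the constants in our exponents depend on $d$. Unless stated otherwise, $c$, $C$, $h_0$ and the constants in $\asymp$ depend only on the domain and the function space, and not on $h$, $\kappa$, $X$ or $u$. We write $x=(x',x_d)$, and $B(x,r)$ is the closed Euclidean ball.

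## 2 Local Estimates and Separated Sets

Chebyshev's growth inequality, applied on lines through the origin, gives for every norm $|\cdot|_*$ on $\mathbb R^d$ and every polynomial $P$ of degree at most $n$
$$|P(v)|\le\max\{1,2|v|_*\}^n\max_{|w|_*\le1}|P(w)|.\tag{5}$$
We compensate this growth by powers of $S(v)=\sin|v|/|v|$. This function extends to an entire function with $|S(z)|\le e^{|z|}$ on $\mathbb C^d$, and $|S(v)|\le\min\{1,1/|v|\}$ on $\mathbb R^d$.

The first lemma localizes an argument from Beurling's sampling theory [2]. Radial entire multipliers for polynomials are also used in [6].

**Lemma 2.1** *Let $R,\rho,\eta>0$ and $n,j\in\mathbb N$ satisfy $\eta(2n/R+3j/\rho)\le1/5$. Suppose every point of $B(0,\rho)$ lies within distance $\eta$ of a point of $Y\subset\mathbb R^d$. Then all polynomials $P$ of degree at most $n$ satisfy*
$$|P(0)|\le\tfrac54\|P\|_Y+e^{-j}\|P\|_{B(0,R)}.$$

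**Proof:** Set $g(v)=P(v)S(2v/R)^nS(3v/\rho)^j$. By (5), $g$ is bounded on $\mathbb R^d$, and $|g(v)|\le3^{-j}\|P\|_{B(0,R)}$ for $|v|\ge\rho$. On each line, $g$ has exponential type at most $2n/R+3j/\rho$. Bernstein's inequality [10, Chapter 3] therefore gives $|g(v)|\le\|P\|_Y+\frac15\|g\|_{\mathbb R^d}$ for $|v|\le\rho$. The claim follows since $|P(0)|\le\|g\|_{\mathbb R^d}$. $\square$

To stagger the points we use a theorem of Haxell [7]. It states that if the vertices of a finite graph of maximum degree $\Delta$ are partitioned into nonempty classes of size at least $2\Delta$, then one can choose a vertex from each class so that no two chosen vertices are adjacent.

**Lemma 2.2** *Let $E_1,\dots,E_N\subset\mathbb R^d$ be bounded sets of positive measure with*
$$\sum_{i=1}^N\frac{|E_i\cap B(y,2h)|}{|E_i|}\le\frac14\qquad\text{for all }y\in\mathbb R^d.$$
*Then there are points $z_i\in E_i$ with $|z_i-z_l|\ge h$ for $i\ne l$.*

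**Proof:** Partition $\mathbb R^d$ into congruent cubes $Q$ of diameter $h$, and let $T\in\mathbb N$. Form the $i$-th vertex class by choosing $\lceil T|E_i\cap Q|/|E_i|\rceil$ points in each $E_i\cap Q$. Every class has at least $T$ vertices. Join two vertices from different classes if their distance is less than $h$. The neighbours of a vertex at $y$ lie in at most $C_d$ cubes, all contained in $B(y,2h)$. So the degrees are at most $T/4+C_dN$, which is at most $T/2$ for large $T$. Now apply Haxell's theorem. $\square$

## 3 Estimates on Domains with Regular Boundary

Fix $\gamma\in[1,2]$. We call a bounded domain *$\gamma$-regular* if it is Lipschitz, for $\gamma=1$, or of class $C^{1,\gamma-1}$, for $\gamma>1$.

We first define the quantity $k$ that will appear in (2). For $0<h\le1$, $1\le\kappa\le h^{-1/\sigma}$ and real $k\ge\kappa$, put
$$\ell=k^{1-\sigma},\qquad m=\frac{k}{\sqrt\ell},\qquad \delta=\frac{\kappa^2}{m^2}=\frac{\kappa^2}{k^2}\,\ell,$$
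$$b(t)=\min\{\sqrt\ell,\ t^{1/\gamma-1/2}\},\qquad f(t)=t^{-1/2}\,b(t)^{1-d}\qquad(t>0).$$
The function $b$ is nondecreasing, $b(\lambda t)\le\sqrt\lambda\,b(t)$ for $\lambda\ge1$, and $b(t)\ge\sqrt t$ for $t\le\ell$. Moreover,
$$f(t)=\max\{t^{-a},\ \ell^{(1-d)/2}t^{-1/2}\},\qquad a:=\frac{d-1}\gamma+1-\frac d2.\tag{6}$$

Here $\ell$ is the length on which Taylor polynomials of degree $k$ are accurate. We shall sample with density about $m^df(t)$ at distance $t$ from the boundary, leaving out a layer of thickness about $\delta$. Accordingly, we define $k=k(h,\kappa)$ by
$$m^dh^{d-1}\int_\delta^{\delta+h}f(t)\,dt=1.\tag{7}$$
Theorem A.1 in the appendix shows that (7) has a unique solution $k\ge\kappa$ and computes its order. It also gives
$$k\ge(\kappa/h)^{1/(1+\sigma)},\qquad \kappa/k\le(h\kappa^\sigma)^{1/(1+\sigma)},\qquad hk/\ell\le2.\tag{8}$$

**Theorem 3.1** *Suppose $\Omega$ is $\gamma$-regular and $\mathcal H(\Omega)$ has order $s$. Then there are $c,h_0>0$ such that for all $h\le h_0$ and $1\le\kappa\le h^{-1/\sigma}$ there is an $h$-net $X\subset\Omega$ with*
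$$\|u\|_\Omega\le e^{-c\psi(k(h,\kappa))}\|u\|_{\mathcal H(\Omega)}+2^\kappa\|u\|_X\qquad\text{for all }u\in\mathcal H(\Omega).$$

**Proof:** We use the parameters
$$M=c_1m,\qquad J=\lceil C_1\kappa\rceil,\qquad n=\lfloor c_2k\rfloor,\qquad j=\lceil\kappa\rceil+3,$$
and assume $\kappa\le c_3k$. The constants $c_1\le1$, $C_1\ge1$, $c_2\le1$, $c_3$ and $h_0$ will be chosen in this order. By (8), the assumption holds for $\kappa\le\kappa_0:=(c_3^{1+\sigma}/h)^{1/\sigma}$. For larger $\kappa$ we use the net belonging to $\kappa_0$, since $k(h,\kappa)\asymp h^{-1/\sigma}\asymp k(h,\kappa_0)$ by (8).

*Step 1: Charts.* There are $r>0$, $L\ge1$ and finitely many charts of the following kind. Each consists of Cartesian coordinates and an $L$-Lipschitz function $\phi$ on $\mathbb R^{d-1}$. With the height $\tau(x)=x_d-\phi(x')$ and $U_\rho=\{|x'|_\infty<\rho,\ |\tau(x)|<\rho\}$, we have $\Omega\cap U_{3r}=\{\tau>0\}\cap U_{3r}$, and the sets $U_r$ cover $\partial\Omega$. Further,
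$$|\phi(z')-\phi(y')-\xi(x')\cdot(z'-y')|\le LR^{\gamma-1}|z'-y'|\qquad\text{for }y',z'\in B(x',R),\tag{9}$$
where $\xi=\nabla\phi$ if $\gamma>1$ and $\xi=0$ if $\gamma=1$.

*Step 2: The net.* Put $t_i=(i/M)^2$. The *boundary cells* of a chart are those sets
$$\{x:\ x'\in Q,\ t_i\le\tau(x)<t_{i+1}\},\qquad i\ge J,$$
that lie in $U_{3r}$, where $Q$ runs through a grid of half-open cubes of side $b(t_i)/M$. The *interior cells* are those cubes of a grid of side $\sqrt\ell/M$ that lie in $\Omega$.

Since $t_{i+1}\le4t_i$, each boundary cell $E$ satisfies $1/|E|\le CM^df(\tau(x))$ for $x\in E$. The cells of one chart are disjoint, $t_J\ge\delta$, and $f$ decreases. Integrating first in $x_d$ and using (7) and (8), we find for the sum over all cells
$$\sum_E\frac{|E\cap B(y,2h)|}{|E|}\le CM^dh^{d-1}\int_\delta^{\delta+4h}f(t)\,dt+C\Big(\frac{Mh}{\sqrt\ell}\Big)^d\le Cc_1^d.$$
For small $c_1$, Lemma 2.2 yields an $h$-separated set $Z$ with one point chosen from each cell. Let $X\supset Z$ be a maximal $h$-separated subset of $\Omega$. Then $X$ is an $h$-net.

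*Step 3: Taylor polynomials.* Let $\|u\|_{\mathcal H(\Omega)}=1$, and let $T_x$ be the Taylor polynomial of $u$ at $x$ of degree less than $n$. By (1) and Sobolev's embedding, $\|D^\alpha u\|_\Omega\le C^nn^{sn}$ for $|\alpha|=n$. Hence
$$|u(y)-T_x(y)|\le(C|y-x|\,n^{s-1})^n$$
whenever the segment $[x,y]$ lies in $\Omega$. For a suitable $r_0>0$, this gives
$$|u(y)-T_x(y)|\le\varepsilon_n:=e^{-n}n^{-(1-s)_+n}\qquad\text{if }[x,y]\subset\Omega,\ |y-x|\le r_0\ell.\tag{10}$$
In the next two steps we prove, for $x$ outside a thin boundary layer, that
$$|u(x)|\le\tfrac54\|u\|_X+e^{-j}\|u\|_\Omega+3\varepsilon_n.\tag{11}$$

*Step 4: Interior points.* Choose $r_1\le r_0$ so small that every $x\in\Omega$ with $\operatorname{dist}(x,\partial\Omega)<r_1\ell$ lies in some $U_r$ and has $\tau(x)\le\ell$ there. For all other $x\in\Omega$, we apply Lemma 2.1 to $P(v)=T_x(x+v)$ with
$$R=r_1\ell/2,\qquad \rho=r_1\ell/4,\qquad \eta=\sqrt d\,\ell/(c_1k),\qquad Y=(X-x)\cap B(0,R).$$
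The interior cells have diameter $\eta$, so the hypotheses hold if $c_2$, $c_3$ and $h_0$ are small. Together with (10), this proves (11).

*Step 5: Points near the boundary.* Let $x\in U_{2r}$ with $t:=\tau(x)\in[2t_J,\ell]$. Write $b=b(t)$, $\xi=\xi(x')$, $A_0=(L+1)^2$, and consider the quadratic map
$$\Phi(v)=x+\big(bv',\ b\,\xi\cdot v'+\sqrt t\,v_d+A_0|v|^2\big),\qquad |v|\le\rho_1\sqrt\ell .$$
We have $|\Phi(v)-x|\le C\rho_1\ell$. For small $\rho_1\le1/(4A_0)$, the segment $[x,\Phi(v)]$ therefore lies in $U_{5r/2}$ and has length at most $r_0\ell$. Note that
$$(b|v|)^\gamma\le t^{1-\gamma/2}|v|^\gamma\le\sqrt t\,|v|+|v|^2.$$
Thus (9) gives, for $0\le\lambda\le1$,
$$\tau\big(x+\lambda(\Phi(v)-x)\big)\ge t+\lambda\big((A_0-L)|v|^2-(L+1)\sqrt t\,|v|\big)\ge t/2.$$
So the segment lies in $\Omega$, and (10) applies to $y=\Phi(v)$.

We claim that for $|v|\le\rho_1\sqrt t/2$ there is $w\in B(0,\rho_1\sqrt t)$ with $\Phi(w)\in X$ and $|w-v|\le C_2/M$, where $C_2$ does not depend on $C_1$.

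Indeed, for small $\rho_1$ the point $y=\Phi(v)$ has height in $[t/2,2t]$. For small $h$ it therefore lies in a boundary cell. A point $z\in X$ in this cell satisfies
$$|z'-y'|\le Cb/M,\qquad |\tau(z)-\tau(y)|\le C\sqrt t/M.$$
Since $M\sqrt t\ge J\ge1$, both $y'$ and $z'$ lie within $Cb\sqrt t\le Ct^{1/\gamma}$ of $x'$. Hence (9) yields
$$|(z_d-\xi\cdot z')-(y_d-\xi\cdot y')|\le C\sqrt t/M+Ct^{1-1/\gamma}b/M\le C\sqrt t/M.$$
Set $w'=(z'-x')/b$, so that $|w'-v'|\le C/M$. With $\chi(\lambda)=\sqrt t\,\lambda+A_0\lambda^2$, the equation $\Phi(w)=z$ becomes
$$\chi(w_d)-\chi(v_d)=(z_d-\xi\cdot z')-(y_d-\xi\cdot y')-A_0(|w'|^2-|v'|^2).$$
The right-hand side has modulus at most $C\sqrt t/M$, and $\chi'\ge\sqrt t/2$ on $[-\rho_1\sqrt t,\rho_1\sqrt t]$. As $1/M\le\sqrt t/C_1$, the claim follows for large $C_1$ from the intermediate value theorem.

Now apply Lemma 2.1 to $P=T_x\circ\Phi$, which has degree at most $2n$, with
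$$R=\rho_1\sqrt\ell,\qquad\rho=\rho_1\sqrt t/2,\qquad\eta=C_2/M,\qquad Y=\Phi^{-1}(X).$$
This is allowed because, for large $C_1$ and small $c_2$,
$$\eta\Big(\frac{4n}R+\frac{3j}\rho\Big)\le\frac{C_2}{\rho_1}\Big(\frac{4c_2}{c_1}+\frac{30}{C_1}\Big)\le\frac15.$$
Again we obtain (11).

*Step 6: The boundary layer.* It remains to treat $x\in\Omega\cap U_r$ with $\tau(x)<2t_J$. Put $\lambda_0=2t_J$ and $\lambda_1=\ell\min\{r_0,r,1/2\}$. Then
$$\sqrt{\lambda_0/\lambda_1}\le CC_1\kappa/(c_1k),$$
which is at most $1/2$ for small $c_3$. Step 5 applies to $x+\lambda e_d$ for $\lambda_0\le\lambda\le\lambda_1$. Chebyshev's inequality gives
$$|u(x)|=|T_x(x)|\le e^{4n\sqrt{\lambda_0/\lambda_1}}\max_{\lambda_0\le\lambda\le\lambda_1}|T_x(x+\lambda e_d)|,$$
and the exponential is at most $2^{\kappa/4}$ for small $c_2$. Collecting all cases,
$$\|u\|_\Omega\le2^{\kappa/4}\big(\tfrac54\|u\|_X+e^{-j}\|u\|_\Omega+4\varepsilon_n\big).$$
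Since $2^{\kappa/4}e^{-j}\le1/6$, we conclude
$$\|u\|_\Omega\le\tfrac32\,2^{\kappa/4}\|u\|_X+5\cdot2^{\kappa/4}\varepsilon_n.$$
The first coefficient is at most $2^\kappa$. The last term is at most $e^{-c\psi(k)}$ if $c_3$ is small compared with $c_2$ and $h$ is small. $\square$

**Corollary 3.2** *For $\alpha\in\mathbb N_0^d$ and $h\le h_0(\alpha)$, the nets of Theorem 3.1 satisfy*
$$\|D^\alpha u\|_\Omega\le e^{-c\psi(k)}\|u\|_{\mathcal H(\Omega)}+C_\alpha\,2^\kappa k^{(1+\sigma)|\alpha|}\|u\|_X.$$

**Proof:** Every $x\in\Omega$ is the vertex of a convex cone in $\Omega$ with fixed angle and radius $c\ell\le r_0\ell$. Markov's inequality on this cone [16] and (10) give, for $\|u\|_{\mathcal H(\Omega)}=1$,
$$|D^\alpha u(x)|=|D^\alpha T_x(x)|\le(Cn^2/\ell)^{|\alpha|}(\|u\|_\Omega+\varepsilon_n).$$
Now use $n^2/\ell\le k^{1+\sigma}$ and Theorem 3.1, and decrease $c$. $\square$

## 4 Polynomials Concentrated on a Box

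For the lower bounds we look for a box near the boundary that contains few samples. We annihilate these samples by counting dimensions and damp the others with Fejér kernels. The following lemma also holds for $d=1$.

**Lemma 4.1** *Let $\rho>0$, $\bar y\in[\rho^2,1/2]^d$, $0<\vartheta\le1$ and $j\in\mathbb N$, and set*
$$\Gamma(y)=\max_i\frac{|y_i-\bar y_i|}{\rho\sqrt{\bar y_i}}.$$
*Suppose $Y\subset[0,1]^d$ has fewer than $\binom{j+d}d$ points with $\Gamma\le1$. Then there is a polynomial $P$ of degree at most $D=C_d\,j\rho^{-1}\log(2/\vartheta)$ with*
$$\|P\|_Y\le e^{-j},\qquad \|P\|_{\{\Gamma\le\vartheta\}}\ge1,\qquad \|P\|_{[0,1]^d}\le e^D.$$

**Proof:** Let $H=(24e\cdot4^{d-1})^{1/2}$, $\nu=\lceil H/\rho\rceil$ and $\Delta(\varphi)=\big(\sin(\nu\varphi)/(\nu\sin\varphi)\big)^2$. Fix $i$ and write $y_i=\sin^2\varphi$, $\bar y_i=\sin^2\varphi_0$ with $\varphi,\varphi_0\in[0,\pi/2]$. The function
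$$g_i(y_i)=2\Delta(\varphi-\varphi_0)+2\Delta(\varphi+\varphi_0)$$
is an even trigonometric polynomial in $2\varphi$. It is therefore a polynomial in $y_i$ of degree less than $\nu$, and $0\le g_i\le4$ on $[0,1]$.

Write $|y_i-\bar y_i|=\lambda\rho\sqrt{\bar y_i}$. If $\lambda\ge1$, then $\rho\le\sqrt{\bar y_i}$ gives
$$\sin^2(\varphi\pm\varphi_0)\ge(\sqrt{y_i}-\sqrt{\bar y_i})^2\ge\frac{\lambda^2\rho^2}{4+2\lambda}\ge\frac{\lambda\rho^2}6,$$
and so $g_i\le24/(H^2\lambda)$. If $\lambda\le1/(4H)$, then $y_i\le3/4$ and
$$|\varphi-\varphi_0|\le2|\sqrt{y_i}-\sqrt{\bar y_i}|\le2\lambda\rho\le1/\nu,$$
and so $g_i\ge2\sin^21\ge1$. On $[0,1]^d$, the product $g(y)=\prod_ig_i(y_i)$ thus satisfies
$$0\le g\le4^d,\qquad g\le\frac1{e\Gamma}\ \text{ where }\Gamma\ge1,\qquad g\ge1\ \text{ where }\Gamma\le\vartheta':=\frac\vartheta{4H}.$$

There is a nonzero polynomial $q$ of degree at most $j$ that vanishes on $Y\cap\{\Gamma\le1\}$. Normalize it by $\|q\|_{\{\Gamma\le\vartheta'\}}=1$. By (5), $|q|\le(2\max\{1,\Gamma\}/\vartheta')^j$. Put
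$$P=q\,g^{j'},\qquad j'=\lceil j+j\log(2/\vartheta')\rceil.$$
On the cube we then have $|P|\le e^{-j}$ where $\Gamma\ge1$, and $|P|\le(4^de)^{j'}$ where $\Gamma\le1$. Further, $|P|\ge|q|$ where $\Gamma\le\vartheta'$, and the degree of $P$ is at most $j+d\nu j'$. $\square$

## 5 Kernels, Native Spaces and Lower Bounds

We say that a translation invariant positive definite kernel $K$ has *order* $s$ if
$$c\,e^{-C|\omega|^{1/s}}\le\hat K(\omega)\le C\,e^{-c|\omega|^{1/s}}\qquad\text{for all }\omega\in\mathbb R^d.$$
Gaussians have order $1/2$, and the inverse multiquadrics $(c^2+|x|^2)^{-\beta}$ with $\beta>d/2$ have order $1$. The native space $\mathcal N_K(\Omega)$ consists of the restrictions of functions with $\int|\hat u|^2/\hat K<\infty$ and carries the quotient norm. It has order $s$ in the sense of (1); see [13, Section 5].

A bounded Lipschitz domain has a *peak of order $\gamma$* if, in suitable affine coordinates and for some $A\ge1$ and $r>0$,
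$$\{A|x'|_\infty^\gamma<x_d<r\}\subset\Omega\subset\{|x'|_\infty^\gamma\le x_d\le1\}.\tag{12}$$
Every bounded $C^{1,1}$ domain has a peak of order $2$ where it touches a circumscribed sphere. Every convex polytope has a peak of order $1$ at each vertex. The unit ball of $\ell_\gamma$ is $\gamma$-regular and has a peak of order $\gamma$ at $-e_d$.

An affine change of variables preserves the order of a kernel. It also preserves the only consequence of $h$-separation that we use in the next three results: an axis-parallel box with sides $\lambda_i$ contains at most $C\prod_i(1+\lambda_i/h)$ points of $X$. We may therefore work in the coordinates of (12).

In the following lemma, $k\ge2$ and $\delta>0$ are free parameters, while $\ell$ and $b$ are defined from $k$ as in Section 3. We fix $0<c_0\le1/4$ and set
$$\Omega_\ell=\overline\Omega\cap[-\ell,\ell]^d,\qquad w(t)=b(t)\sqrt t,$$
$$W(x)=\big\{z:\ |z_d-x_d|\le c_0\sqrt{x_d\,\delta},\ \ |z'-x'|_\infty\le c_0\,b(x_d)\sqrt\delta\big\}.$$
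We denote by $\vartheta W(x)$ the concentric box scaled by $\vartheta$.

**Lemma 5.1** *Let $K$ have order $s$. Suppose $\Omega$ is Lipschitz, $0\in\partial\Omega$, and the second inclusion in (12) holds. Let $X\subset\overline\Omega$ and $j\in\mathbb N$.*

*(a) Let $D\ge\max\{k,j\}$ be an integer and $x^*\in\overline\Omega$, with $|x^*|_\infty\le\ell/2$ if $s>1$. Suppose a polynomial $P$ of degree at most $D$ satisfies*
$$|P(x^*)|\ge1,\qquad\|P\|_{X\cap\Omega_\ell}\le e^{-j},\qquad\|P\|_{\Omega_\ell}\le e^D.$$
*Then there is $u$ with $\|u\|_\Omega\ge1$, $\|u\|_X\le e^{-j}$ and $\|u\|_{\mathcal N_K(\Omega)}\le e^{C\psi(D)}$.*

*(b) Suppose $\delta\le x_d\le\ell/4$, $|x'|_\infty\le c_0w(x_d)$, and $\vartheta W(x)\subset\Omega$ for some $0<\vartheta\le1$. If $W(x)$ contains fewer than $\binom{j+d}d$ points of $X$, then a polynomial as in (a) exists with*
$$D\le C\big(k+j\sqrt{\ell/\delta}\,\log(2/\vartheta)\big).$$

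**Proof:** (a) By the cone condition, $\Omega_{\ell/2}$ contains a ball of radius $c\ell$. So (5) gives
$$|P(x)|\le C_0^D\max\{1,|x-x^*|/\ell\}^D\qquad\text{on }\mathbb R^d$$
with some $C_0\ge1$. Set
$$u(x)=P(x)\,S(\lambda(x-x^*))^{D+d},\qquad \lambda=\begin{cases}D^{s-1},&s<1,\\2eC_0/\ell,&s\ge1.\end{cases}$$
Then $|u(x^*)|\ge1$ and $|u|\le|P|$. If $s\le1$, then $\Omega_\ell=\overline\Omega$. If $s>1$ and $x\notin[-\ell,\ell]^d$, then $|x-x^*|\ge\ell/2$, which gives $|u(x)|\le e^{-D}$. In both cases $\|u\|_X\le e^{-j}$.

Moreover,
$$\|u\|_{L_2(\mathbb R^d)}\le C\lambda^{-d/2}\big(C_0\max\{1,1/(\lambda\ell)\}\big)^D\le e^{C\psi(D)}.$$
By the Paley–Wiener theorem [10, Chapter 3], $\hat u$ is supported in $|\omega|_\infty\le\lambda(D+d)\le CD^s$. There $1/\hat K\le e^{CD}$, and the bound on the native norm follows.

(b) Write $t=x_d$. We define an invertible affine map $z\mapsto y(z)$ by $y_d=z_d/\ell$ and, for $i<d$,
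$$y_i=\frac{z_i+\ell}{4\ell}\quad\text{if }b(t)=\sqrt\ell,\qquad\quad y_i=\frac{z_d+t+t^{1-1/\gamma}z_i}{4\ell}\quad\text{otherwise}.$$
On $\overline\Omega$ we have $t^{1-1/\gamma}|z_i|\le t^{1-1/\gamma}z_d^{1/\gamma}\le t+z_d$. Hence $y(\Omega_\ell)\subset[0,1]^d$.

Let $\bar y=y(x)$ and $\rho=(c_0/5)\sqrt{\delta/\ell}$. For $i<d$ we have $\bar y_i\in[1/8,1/2]$ in the first case and $\bar y_i\in[t/(4\ell),t/\ell]$ in the second. Thus $\bar y\in[\rho^2,1/2]^d$.

If $\Gamma(y(z))\le\lambda$, then $|z_d-t|\le\lambda(c_0/5)\sqrt{t\delta}$. In the two cases we further get, respectively,
$$|z_i-x_i|\le\lambda c_0\sqrt{\ell\delta}\qquad\text{and}\qquad t^{1-1/\gamma}|z_i-x_i|\le\lambda c_0\sqrt{t\delta}.$$
So $z\in\lambda W(x)$. Now apply Lemma 4.1 to $Y=y(X\cap\Omega_\ell)$ and compose the resulting polynomial with $y$. The point $x^*$ lies in $\vartheta W(x)\subset[-\ell/2,\ell/2]^d$. $\square$

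We now show that every separated set leaves a suitable box sparsely occupied.

**Theorem 5.2** *Suppose $\Omega$ has a peak of order $\gamma\in[1,2]$ and $K$ has order $s$. Then there are $C,h_0>0$ such that for all $h\le h_0$, all $1\le\kappa\le h^{-1/\sigma}$ and every $h$-separated $X\subset\overline\Omega$ there is $u\in\mathcal N_K(\Omega)$ with*
$$\|u\|_\Omega\ge1,\qquad\|u\|_X\le2^{-\kappa-1},\qquad\|u\|_{\mathcal N_K(\Omega)}\le e^{C\psi(k(h,\kappa))}.$$

**Proof:** Let $k$, $\ell$ and $\delta$ be given by (7). By Lemma 5.1(a), it suffices to find a polynomial with $j\ge\kappa+1$ and $D\le Ck$. By (8), there is $c_4>0$ such that, for small $h$,
$$2(\delta+h)\le\min\{\ell/4,\ r/2\}\qquad\text{if }h\kappa^\sigma\le c_4.$$

If $h\kappa^\sigma>c_4$, then $\ell/h=k/(hk^\sigma)\le k/c_4$, so $X\cap\Omega_\ell$ has at most $Ck^d$ points. Some nonzero polynomial of degree at most $Ck$ vanishes on them. We normalize its maximum on a ball of radius $c\ell$ in $\Omega_{\ell/2}$ to be $1$. By (5) and $\kappa\le k$, it has the required properties.

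Now let $h\kappa^\sigma\le c_4$. Put $I=\int_\delta^{\delta+h}f$, so that (7) reads
$$\delta^{d/2}=\kappa^dh^{d-1}I.\tag{13}$$
If $\delta<h$, then $I\ge\delta f(2\delta)\ge c\,\delta^{d/2}w(\delta)^{1-d}$. Consequently,
$$h\le Cw(\delta)\qquad\text{if }\delta<h.\tag{14}$$

We claim that there are $\delta\le t_1<t_2\le2(\delta+h)$ with
$$h+b(t_2)\sqrt\delta\le Cw(t_1),\qquad \Big(1+\frac{t_2}h\Big)I\le C\int_{t_1}^{t_2}f.\tag{15}$$
Let $I_1$ and $I_2$ be the integrals of $t^{-a}$ and of $\ell^{(1-d)/2}t^{-1/2}$ over $[\delta,\delta+h]$. By (6), $I\le I_1+I_2$. We distinguish three cases.

- If $\delta\ge h$, or $a<1$, or $I_1\le I_2$, then $I\le Chf(\delta+h)$. Take $t_1=\delta+h$ and $t_2=2t_1$, and use $w(t_1)\ge t_1$.
- If $\delta<h$, $I_1>I_2$ and $a>1$, then $I\le C\delta^{1-a}$. Take $t_1=\delta$ and $t_2=2\delta$, and use (6) and (14).
- If $\delta<h$, $I_1>I_2$ and $a=1$, take $t_1=\sqrt{\delta h}$ and $t_2=2h$. Then $I\le2\log(1+h/\delta)\le4\int_{t_1}^{t_2}dt/t$. Also $b(t_2)\sqrt\delta\le b(t_1)\sqrt{t_2\delta/t_1}=\sqrt2\,w(t_1)$, and (14) bounds $h$.

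This proves (15).

Set $c_0=1/(4A)$ and consider the column
$$V=\{x:\ t_1\le x_d\le t_2,\ |x'|_\infty\le c_0w(t_1)\}.$$
By (12), $W(x)\subset\Omega$ for all $x\in V$. By the first estimate in (15), the union of these boxes contains at most $C(w(t_1)/h)^{d-1}(1+t_2/h)$ points of $X$.

If $z\in W(x)$ with $x\in V$, then $|z_d-x_d|\le x_d/4$. For fixed $z$, the set of such $x$ therefore has measure at most $C\delta^{d/2}/f(z_d)$, and $f(x_d)\le Cf(z_d)$ on it. Summing over $z\in X$ gives
$$\int_V\#(X\cap W(x))\,f(x_d)\,dx\le C\delta^{d/2}\Big(\frac{w(t_1)}h\Big)^{d-1}\Big(1+\frac{t_2}h\Big).$$
We divide by $\int_Vf(x_d)\,dx=(2c_0w(t_1))^{d-1}\int_{t_1}^{t_2}f$ and use (15) and (13). This yields a point $x\in V$ with
$$\#(X\cap W(x))\le\frac{C\delta^{d/2}}{h^{d-1}I}=C\kappa^d.$$
Hence Lemma 5.1(b) applies with $\vartheta=1$ and an integer $j$ between $\kappa+1$ and $C\kappa$. Since $\sqrt{\ell/\delta}=k/\kappa$, it gives $D\le Ck$. $\square$

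Let $\varepsilon^*(h,\Lambda)$ denote the infimum of all $\varepsilon\ge0$ for which some $h$-separated set $X\subset\overline\Omega$ satisfies
$$\|u\|_\Omega\le\varepsilon\|u\|_{\mathcal N_K(\Omega)}+\Lambda\|u\|_X\qquad\text{for all }u\in\mathcal N_K(\Omega).$$
Theorems 3.1 and 5.2 combine to give our main result.

**Corollary 5.3** *Suppose $\Omega$ is $\gamma$-regular with a peak of order $\gamma$, and $K$ has order $s$. Then*
$$e^{-C\psi(k(h,\kappa))}\le\varepsilon^*(h,2^\kappa)\le e^{-c\psi(k(h,\kappa))}$$
*for all $h\le h_0$ and $1\le\kappa\le h^{-1/\sigma}$. The upper bound is achieved by $h$-nets.*

The explicit orders stated in the introduction follow from Theorem A.1. On an arbitrary Lipschitz domain, the smooth case remains a barrier up to logarithms.

**Theorem 5.4** *Let $\Omega$ be any bounded Lipschitz domain, let $K$ have order $s$, and fix $\Lambda\ge2$. With $\theta$ from (3), we have for $h\le h_0(\Lambda)$*
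$$\varepsilon^*(h,\Lambda)\ge\exp\big(-Ch^{-\theta}\log^2(1/h)\big).$$

**Proof:** A point of contact with a circumscribed sphere gives affine coordinates in which $0\in\partial\Omega$ and the second inclusion in (12) holds with $\gamma=2$. Take $k=h^{-\theta}$, $\delta=h$ and $c_0=1/4$. Then $b=\sqrt\ell$ and $\ell/h=k^{2d/(2d-1)}$.

By the cone condition at $0$, there is $x$ with $x_d=h$, $|x|\le Ch$ and $B(x,ch)\subset\Omega$. The box $W(x)$ contains at most $C(\ell/h)^{(d-1)/2}$ points of any $h$-separated set. For small $h$, Lemma 5.1(b) applies with $j\asymp(\ell/h)^{(d-1)/(2d)}$ and $\vartheta\asymp\sqrt{h/\ell}$, and it gives $D\le Ck\log k$. Since $\Lambda e^{-j}\le1/2$ for small $h$, the claim follows from Lemma 5.1(a). $\square$

**Remark 5.5** The choice of the net in Theorem 3.1 matters. Let $s\le1$, fix $\Lambda$, and let $X$ be contained in a translate of an $h$-separated lattice. By Minkowski's theorem, the dual lattice has a nonzero vector of length at most $C/h$. So $X$ lies on parallel hyperplanes with spacing at least $ch$. Let $y\in[0,1]$ be the distance to a parallel supporting hyperplane of $\Omega$, divided by $\operatorname{diam}\Omega$. Then $y(X)$ omits an interval of length $ch$ inside $[h,2h]$. The univariate case of Lemma 4.1 with $\rho\asymp\sqrt h$, followed by Lemma 5.1(a), shows that (2) forces $k\le Ch^{-1/2}$ on every bounded Lipschitz domain. This is the obstruction of [3, 12].

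## 6 Application to Smoothed Interpolation and Inexact Data

Let $s_\lambda f$ be the smoothed interpolant of $f\in\mathcal N_K(\Omega)$ on $X$ with regularization parameter $\lambda$. It satisfies $\|s_\lambda f\|_{\mathcal N_K(\Omega)}\le\|f\|_{\mathcal N_K(\Omega)}$ and $\|f-s_\lambda f\|_X\le\sqrt\lambda\,\|f\|_{\mathcal N_K(\Omega)}$; see [13, (21)]. For a Gaussian kernel on a $C^{1,1}$ domain, the nets of Theorem 3.1 with $\kappa=1$ therefore give
$$\|f-s_\lambda f\|_\Omega\le2\Big(e^{c\log(h)/h^{1-1/(2d)}}+\sqrt\lambda\Big)\|f\|_{\mathcal N_G(\Omega)}.$$
On these nets, this improves the order in [13, Theorem 6.4] for function values.

For inexact data, our lower bounds apply to all methods, support vector regression included. Say that $X$ *resolves the noise level $\eta>0$ with factor $\Lambda$* if there is a map $\mathcal R$ such that $\|f-\mathcal Ry\|_\Omega\le\Lambda\eta$ whenever $\|f\|_{\mathcal N_K(\Omega)}\le1$ and $\|y-f\|_X\le\eta$.

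**Theorem 6.1** *Under the assumptions of Corollary 5.3, fix $\Lambda\ge6$ and let $k=k(h,1)$. There are $c,C,h_0>0$, depending also on $\Lambda$, such that the following holds for $h\le h_0$. If $\eta\ge e^{-c\psi(k)}$, some $h$-net resolves $\eta$ with factor $\Lambda$. If $\eta\le e^{-C\psi(k)}$, no $h$-separated set does.*

**Proof:** For the first part, let $\mathcal Ry$ be any function in the unit ball that fits $y$ to within $\eta$. Theorem 3.1 with $\kappa=1$ bounds the error by $2e^{-c\psi(k)}+4\eta\le6\eta$.

For the second part, take $u$ from Theorem 5.2 with $2^\kappa=\Lambda$, and note that $k(h,\kappa)\asymp k$ by Theorem A.1. The functions $\pm2\Lambda\eta u$ lie in the unit ball, and both fit the data $y=0$ to within $\eta$. For one of them, the error is at least $2\Lambda\eta$. $\square$

An $h$-net has $\asymp h^{-d}$ points. For an inverse multiquadric with $\beta>d/2$, the least size of a net that resolves a small noise level $\eta$ with a fixed factor $\Lambda\ge6$ is thus of order
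$$\big(\log\tfrac1\eta\big)^{d+\frac d{2d-1}}\ \text{ on }C^{1,1}\text{ domains},\qquad\quad\big(\log\tfrac1\eta\big)^{2d}\ \text{ on convex polytopes}.$$
For Gaussians, $\log(1/\eta)$ is replaced by $\log(1/\eta)/\log\log(1/\eta)$.

## 7 Application to Polynomial Meshes

**Corollary 7.1** *Let $\Omega$ be $\gamma$-regular with a peak of order $\gamma$, and let $h\le h_0$ and $1\le\kappa\le1/h$. Consider the largest $n$ for which some $h$-separated $X\subset\overline\Omega$ satisfies $\|P\|_\Omega\le2^\kappa\|P\|_X$ for all polynomials of degree at most $n$. This $n$ is of order $k(h,\kappa)$, computed with $\sigma=1$.*

*In particular, every bounded $C^{1,1}$ domain has norming sets of degree $n$ with constant $2$, with $O(n^d)$ points and with separation $c\,n^{-2d/(2d-1)}$. This order of separation is optimal.*

**Proof:** The proof of Theorem 3.1 applies to polynomials of degree less than $\lfloor c_2k\rfloor$ with $\varepsilon_n=0$. It uses only the set $Z$, which has $O(M^d)$ points if $\gamma=2$ and $\sigma=1$. Conversely, for $s=1$ the proof of Theorem 5.2 provides a polynomial of degree at most $Ck$ with $\|P\|_\Omega\ge1$ and $\|P\|_X\le2^{-\kappa-1}$. The last assertion follows from Theorem A.1(b). $\square$

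## A The Order of $k(h,\kappa)$

**Theorem A.1** *For $0<h\le1$ and $1\le\kappa\le h^{-1/\sigma}$, equation (7) has a unique solution $k\ge\kappa$, and (8) holds. With $\theta$ and $m_*$ from (3) and (4), we have for small $h$:*

*(a) For fixed $\kappa$, $\;k\asymp\min\{m_*(h)^{2/(1+\sigma)},\,h^{-\theta}\}$, with constants depending on $\kappa$. If $\sigma=1$, this is $k\asymp m_*(h)$.*

*(b) For $\gamma=2$, $\;k\asymp\max\{h^{-\theta},\,(\kappa h^{-d})^{1/(\sigma d+1)}\}$ uniformly in $\kappa$.*

*(c) For $\gamma=1$, $\;k\asymp(\kappa/h)^{1/(1+\sigma)}$ uniformly in $\kappa$.*

**Proof:** The left-hand side $F(k)$ of (7) is continuous, strictly increasing and unbounded. At $k=\kappa$ we have $\delta=\ell$ and $F\le(h\kappa^\sigma)^d\le1$. This gives existence and uniqueness.

From $f\le f(\delta)\le\delta^{-d/2}$ on $[\delta,\delta+h]$ we obtain $1\le(m^2h/\kappa)^d$. Since $m^2=k^{1+\sigma}$, the first two estimates in (8) follow. On the same interval $f\ge\ell^{(1-d)/2}(\ell+h)^{-1/2}$. So $x=hk/\ell$ satisfies $x^d\le(1+x)^{1/2}$, whence $x\le2$.

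(a) Here $\delta\le\kappa h\le Ch$. By (6), $F\asymp F_1+F_2$, where
$$F_2=k^d(h/\ell)^{d-1/2}=(hk^{1/\theta})^{d-1/2},\qquad F_1=\begin{cases}m^dh^{d-a},&a<1,\\ m^dh^{d-1}\log(1+hm^2),&a=1,\\ (m^{2/\gamma}h)^{d-1},&a>1.\end{cases}$$
The three cases correspond to $\gamma>2-2/d$, $\gamma=2-2/d$ and $\gamma<2-2/d$. Both terms grow at least like positive powers of $k$. The term $F_1$ is of order one at $m\asymp m_*(h)$, and $F_2$ is of order one at $k\asymp h^{-\theta}$. This proves the formula. For $\sigma=1$ we have $m_*(h)\le h^{-\theta}$, because $a\ge1/2$.

(b) Here $b=\sqrt\ell$, so
$$F\asymp\frac{(hk^\sigma)^d}{\max\{\kappa/k,\ (hk^{\sigma-1})^{1/2}\}}=\min\Big\{\frac{h^dk^{\sigma d+1}}\kappa,\ (hk^{1/\theta})^{d-1/2}\Big\}.$$
Setting this equal to one gives the claim.

(c) Here $w(\delta)=\delta$. Estimate (14), which uses only (7), gives $h\le C\delta$. Hence $F\asymp(mh)^d\delta^{-d/2}=(m^2h/\kappa)^d$. $\square$
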